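# What Do Model-free Balancing Weights Estimate?

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Wong, Mao and Chan (2021) correct for non-uniform sampling in matrix completion with weights that make the observation pattern spectrally close to the all-ones matrix. Their construction is designed to avoid estimating the observation probabilities. We ask whether it estimates them anyway. Under sparse sampling it does. For a nonparametric class of probability matrices, every minimizer converges to the inverse probabilities in relative Frobenius norm, even without regularization, and we find the sharp constant in the optimal balancing error. Under dense sampling it does not. In block models whose probabilities have a fixed small order $\rho$, the relative squared error of the weights has exact order $\rho^{2/5}$. So does the fraction by which they balance better than the true inverse probabilities.

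## 1 Introduction

In rating data, surveys and panels, some entries of a matrix are far more likely to be recorded than others. A standard remedy is to weight the empirical risk, and weighting methods fall into two classes. The first estimates the observation probabilities and inverts them (Schnabel et al., 2016; Ma and Chen, 2019). The second chooses weights so that the weighted pattern resembles a fully observed one (Cheng and Ge, 2018; Wang et al., 2021).

The analysis of Wang et al. (2021) uses the true inverse probabilities only as a feasible point of a spectral norm minimization. It does not describe the minimizer. The program has one free variable per observation and its objective is a single singular value, so there is little apparent reason for individual weights to mean anything. In this work we compare them with the inverse probabilities. Our contributions are as follows.

First, we determine the optimal balancing error to first order when the probabilities tend to zero, allowing them to have different orders. No nonnegative weights improve on the true inverse probabilities by a constant factor.

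Second, we prove a stability inequality showing that all nearly optimal weights are close to the inverse probabilities. The model-free program is therefore a consistent propensity estimator that needs no tuning.

Third, we show that sparsity is necessary. In every block model with fixed probabilities in $(0,1)$, the weights are inconsistent. Their error follows a $2/5$ power law, with the same exponent for every block profile.

## 2 Background

### 2.1 Notation

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$ for the spectral, Frobenius and entrywise maximum norms. The max norm is $\|A\|_{\max}=\inf_{A=UV^\top}\|U\|_{2,\infty}\|V\|_{2,\infty}$, where $\|\cdot\|_{2,\infty}$ is the largest Euclidean row norm. The Hadamard product is $\circ$, the all-ones matrix is $J$, and $\operatorname{dil}(A)=\begin{pmatrix}0&A\\A^\top&0\end{pmatrix}$.

An event holds *w.h.p.* if its probability tends to one. It holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-a})$ for every $a$.

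### 2.2 Setup

The $n_1\times n_2$ matrix $T$ has independent entries $T_{ij}\sim\mathrm{Bernoulli}(\pi_{ij})$. Put $n=n_1+n_2$, $\pi_L=\min\pi_{ij}$, $\pi_U=\max\pi_{ij}$ and $W_\diamond=(\pi_{ij}^{-1})$. The balancing weights $\widehat W$ are any solution of
$$
h(\kappa)=\min\{\|T\circ W-J\|:\ W_{ij}\ge1,\ \|T\circ W\|_F\le\kappa\}.
$$
As in the theorems of Wang et al. (2021), we take $\kappa\ge(2\sum\pi_{ij}^{-1})^{1/2}$. The value $\kappa=\infty$ is allowed. We study the relative error and the gain in balance,
$$
\mathcal E(W)=\frac{\|T\circ(W-W_\diamond)\|_F^2}{\|T\circ W_\diamond\|_F^2},
\qquad
\mathcal G=1-\frac{h(\kappa)}{\|T\circ W_\diamond-J\|}.
$$

We regard rows and columns as the $n$ vertices of a bipartite graph. Set $s_{ij}=s_{ji}=\pi_L/\pi_{ij}$ for a row $i$ and a column $j$, and $s_{ij}=0$ for two vertices on the same side.

### 2.3 Balancing Versus Propensity Weighting

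In causal inference, balancing weights are known to converge to inverse propensities (Wang and Zubizarreta, 2020; Hirshberg and Wager, 2021). There the objective penalizes dispersion, which selects among the many balancing solutions. Here no such penalty is needed.

Weighted Alon–Boppana theorems limit what reweighting can achieve on graphs of large girth or bounded degree (Srivastava and Trevisan, 2018; Chen et al., 2022). They concern the optimal value. We also identify the optimizer, and our degrees may be any $o(n)$ above a polylogarithm, so the graph may have many short cycles.

The closest work on dense patterns concerns the homogeneous graph $G(n,1/2)$. Feige and Grinberg (2025) argue heuristically that optimizing the free entries lowers the spectral radius. Potechin and Xu (2026) determine the Lovász theta function. Our dense construction borrows their use of iterated graph-matrix corrections and of orthogonal polynomial identities for concatenated graphs; see also de la Cerda et al. (2026). We prove the versions needed for unequal probabilities and the constraint $W_{ij}\ge1$.

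## 3 Theoretical Properties

We use two assumptions. All proofs are in the supplementary material.

**Assumption 1.** We have $n\pi_L/\log^4n\to\infty$. There are matrices $Z$ with $\|(s_{ij})-Z\|_\infty\to0$ and $\|Z\|_{\max}=o(\sqrt{n\pi_L})$.

**Assumption 2.** Rows and columns have labels $x_i$ in disjoint compact metric spaces $\mathcal X_1$ and $\mathcal X_2$. The empirical law of the labels converges weakly to a measure $\mu$ with full support on $\mathcal X=\mathcal X_1\sqcup\mathcal X_2$. There is a continuous symmetric kernel $s\ge0$, not identically zero, such that for every continuous $f$,
$$
\max_i\Big|\frac1n\sum_js_{ij}f(x_j)-\int s(x_i,y)f(y)\,\mu(dy)\Big|\to0 .
$$

The labels are not observed. Given the condition on $n\pi_L$, both assumptions hold when $\pi_{ij}=\rho_nw(x_i,x_j)$ with $w$ positive and continuous. Assumption 2 restricts only averages along rows and columns. Finer structure is allowed, since Assumption 1 holds whenever $W_\diamond$ has rank $o(n\pi_L)$. The ratio $\pi_U/\pi_L$ may diverge.

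Call $s$ *connected* if any two points of $\mathcal X$ are joined by a finite path along which $s>0$. This is automatic when $\pi_U\asymp\pi_L$. Define
$$
\lambda(s)=\inf_{g}\max_{x}\Big\{\frac1{g(x)}+\int s(x,y)g(y)\,\mu(dy)\Big\},
$$
where $g$ ranges over positive continuous functions. This number is positive and monotone in $s$, and $\lambda(as)=\sqrt a\,\lambda(s)$.

**Theorem 1.** *Suppose Assumptions 1–2 hold and $\pi_U\to0$.*

*(i) W.h.p., both $h(\kappa)$ and $\|T\circ W_\diamond-J\|$ equal $(1+o(1))\lambda(s)\sqrt{n/\pi_L}$.*

*(ii) If $s$ is connected, there is $c>0$ such that w.h.p., simultaneously for all nonnegative $W$,*
$$
\|T\circ W-J\|^2\ \ge\ \{1+c\,\mathcal E(W)-o(1)\}\,\|T\circ W_\diamond-J\|^2 .
$$
*In particular, $\mathcal E(\widehat W)\to0$ in probability.*

Part (i) replaces the bound $O(\sqrt{n\log n/\pi_L})$ of Wang et al. (2021) by an asymptotic equality. Under uniform sampling it reads $h(\kappa)\sim(\sqrt{n_1}+\sqrt{n_2})/\sqrt\pi$. Part (ii) also covers approximate minimizers.

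When $\pi_U\asymp\pi_L$, we obtain $\widehat W_{ij}\pi_{ij}=1+o(1)$ on all but a vanishing fraction of the observed entries. Cauchy–Schwarz also gives $\sum T_{ij}|\widehat W_{ij}-\pi_{ij}^{-1}|=o(n_1n_2)$. Hence the balanced empirical risk is within $o(1)$ of the oracle weighted risk, uniformly over all losses bounded by one. No low-rank assumption on the target is involved.

Next we consider a *block model*. Rows and columns are divided into finitely many classes, and class $a$ has $\gamma_an+O(1)$ members, with $\gamma_a>0$. For a row in class $a$ and a column in class $b$, let $\pi_{ij}=\rho/s_{ab}$. Here $\max s_{ab}=1$ and $0<\rho<\min s_{ab}$, and none of these parameters depends on $n$.

**Theorem 2.** *(i) In every block model, $\mathcal G$ and $\mathcal E(\widehat W)$ are w.h.p. bounded below by a positive constant.*

*(ii) There are $\rho_0,c,C>0$, depending only on $(\gamma_a)$ and $(s_{ab})$, such that for every fixed $\rho\le\rho_0$, w.h.p.,*
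$$
c\rho^{2/5}\le\mathcal G\le C\rho^{2/5},
\qquad
c\rho^{2/5}\le\mathcal E(\widehat W)\le C\rho^{2/5}.
$$

Informally, a fraction of order $\delta^{3/2}$ of the singular values of $T\circ W_\diamond-J$ lies within relative distance $\delta$ of the largest. Lowering them by $\delta$, using only a fraction $\rho$ of the entries, adds relative variance $\delta^{7/2}/\rho$ to the weights. That variance raises the norm again, and the two effects meet at $\delta\asymp\rho^{2/5}$.

The exponent is proved with $n\to\infty$ first. We do not claim a convergence rate in Theorem 1.

# Supplementary Material

## S1 Proof of Theorem 1 and of the Upper Bounds in Theorem 2

In the *sparse case* of Theorem 1, put $\rho=0$. The *block case* of Theorem 2 satisfies both assumptions, with $\mathcal X$ the set of classes. Constants do not depend on $\rho$ when $\rho\le\rho_0$. The indices $k,l,r$ stay fixed as $n\to\infty$.

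Let $s_\rho$ equal $s-\rho$ on row–column pairs and zero elsewhere. Put
$$
\lambda=\lambda(s_\rho),\qquad L=\lambda\sqrt{n/\pi_L},\qquad H=\operatorname{dil}(T\circ W_\diamond-J)/L .
$$
Then $|H_{ij}|=o(\log^{-2}n)$, and $n\mathsf EH_{ij}^2=(s_{ij}-\pi_L)/\lambda^2$ on row–column pairs. Let $\mathcal K$ be the integral operator with kernel $s_\rho/\lambda^2$. The usual moment recursion for Wigner-type matrices (see Ajanki et al., 2017) is
$$
m_0=1,\qquad m_l=\sum_{r=1}^l(\mathcal Km_{r-1})\,m_{l-r},\qquad \bar m_l=\int m_l\,d\mu. \tag{1}
$$
By Chebyshev's inequality, w.h.p. $\|T\circ W_\diamond\|_F^2\sim\sum\pi_{ij}^{-1}\asymp n^2/\pi_L$. In particular, $W_\diamond$ is feasible.

**Lemma S1.** *Let $B$ have at most $n$ rows and $m\le n$ columns. Suppose its entries are independent and centered, have variance $O(1/n)$, and are bounded by $o(\log^{-2}n)$. For deterministic $M\succeq0$ with $\|M\|\le2$, w.o.p.,*
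$$
\|B^\top MB-\mathsf EB^\top MB\|\le C(\sqrt m\,\|M\|_F+m)/n+o(1).
$$
*The estimates are uniform in $M$ and $m$.*

*Proof.* First let $B$ be Gaussian with the same variances. For a unit vector $u$, the covariance of $Bu$ is at most $(C/n)I$. By Bernstein's inequality for weighted chi-squares, $u^\top B^\top MBu$ is within $C(\|M\|_F\sqrt\tau+\tau)/n$ of its mean with probability at least $1-2e^{-\tau}$. Take $\tau=3m+\log^2n$ and a $1/4$-net of size $9^m$.

In general, put $\Sigma=\mathsf EB^\top MB$ and $a=1+\|\Sigma\|$. Stack $M^{1/2}B$ on top of $(aI-\Sigma)^{1/2}$ to form $Y$. Then
$$
Y^\top Y=aI+B^\top MB-\Sigma\succeq I .
$$
Apply Theorem S1(i) to $\operatorname{dil}(Y)$, with $\sigma=O(1)$, $\sigma_*=O(n^{-1/2})$ and $\tau/\log n\to\infty$ slowly. The singular values of $Y$ are separated from zero. Hence both extreme singular values are within $o(1)$ of their Gaussian counterparts. ∎

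**Lemma S2.** *(a) W.o.p., $\|H\|=1+o(1)$ and $\max_i|(H^{2l})_{ii}-m_l(x_i)|=o(1)$. Also $m_{l+1}\le m_l$ and $\bar m_{l+1}/\bar m_l\uparrow1$.*

*(b) If $s$ is connected, then $\min m_l\ge c\,\bar m_l$ for all $l$.*

*(c) In the block case, $m_l\asymp(1+l)^{-3/2}$ and $\bar m_{l+1}/\bar m_l\ge1-C/l$ for $l\ge1$. The constants are uniform over $\rho\le\rho_0$ and $l\le1/\rho$.*

*Proof.* (a) Theorem S1(ii), with the test matrix $\operatorname{diag}(g(x_i))$, gives $\|H\|\le1+o(1)$.

For a fixed vertex set $U$, let $H_U$ be $H$ with all rows and columns outside $U$ set to zero. Let $m_l^U$ solve (1) with $\mathcal K$ replaced by $(\mathsf EH_{ij}^2)_{i,j\in U}$. For $i\in U$ and $u=H_Ue_i$, splitting walks at their first return to $i$ gives
$$
(H_U^{2l})_{ii}=\sum_{r=1}^l\big(u^\top H_{U\setminus i}^{2r-2}u\big)(H_U^{2l-2r})_{ii}.
$$
By Lemma S1, the quadratic form is within $o(1)$ of its mean given $H_{U\setminus i}$. Replacing $H_{U\setminus i}$ by $H_U$ in that mean costs $O(1/n)$, since their powers differ by a matrix of bounded rank and norm. Induction gives, w.o.p. and with estimates uniform in $U$,
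$$
\max_{i\in U}|(H_U^{2l})_{ii}-m^U_l(i)|=o(1). \tag{2}
$$
If $U$ omits $o(n)$ vertices, Assumption 2 gives $m_l^U(i)=m_l(x_i)+o(1)$. Thus each $(m_l(x))_l$ is the moment sequence of a probability measure on $[0,1]$. So $m_l$ is nonincreasing and $\bar m_l$ is log-convex.

It remains to show that $\bar m_l^{1/l}\to1$. Otherwise $g_z=\sum_l m_lz^{-2l-1}$ is integrable for some $z<1$. By (1), $zg_z=1+g_z\mathcal Kg_z$. The continuous function $\mathcal Kg_z$ is therefore less than $z$ almost everywhere, and at most $z$ everywhere. For $z<z'<1$, the function $g=1/(z'-\mathcal Kg_{z'})$ is positive and continuous, and equals $g_{z'}$ almost everywhere. Then $1/g+\mathcal Kg=z'<1$, contradicting the definition of $\lambda$.

(b) For $l\ge1$, we have $m_l\ge\mathcal Km_{l-1}\ge\mathcal Km_l$. Hence $m_l\ge\mathcal K^rm_l$ for every $r$. By connectedness, full support and compactness, some sum $\mathcal K+\dots+\mathcal K^{r_0}$ has a kernel bounded below by a positive constant.

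(c) The first claim follows from Theorem S2, with radius one by (a). For uniformity, note that $(1-C\rho)s\le s_\rho\le s$. So $m_l$ is within a factor $(1-C\rho)^{\pm l}$ of its value at $\rho=0$. Finally, log-convexity gives
$$
\bar m_{l+1}/\bar m_l\ge(\bar m_l/\bar m_{\lfloor l/2\rfloor})^{1/\lceil l/2\rceil}\ge1-C/l. \qquad∎
$$

Let $N_i$ be the set of observed neighbors of vertex $i$. Write $H_{(i)}=H_{[n]\setminus i}$ and $\eta_l=\sqrt\rho\,(1+l)^{-3/4}$. Thus $\eta_l=0$ in the sparse case.

**Lemma S3.** *In the sparse case, and in the block case with $\rho\le\rho_0$ and $l\le\rho^{-1/2}$, w.o.p. every $i$ satisfies*
$$
\big\|(H_{(i)}^{2l})_{N_i,N_i}-\operatorname{diag}(m_l(x_j))_{j\in N_i}\big\|\le C\eta_l+o(1).
$$

*Proof.* Condition on $N=N_i$, which w.o.p. has size at most $2n\pi_U$. Put $U=[n]\setminus(N\cup\{i\})$. Let $B$ consist of the columns of $H_{(i)}$ indexed by $N$. Since $N$ lies on one side of the graph, $B$ is supported on $U$ and is independent of $H_U$.

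Write $P_l=(H_{(i)}^{2l})_{N,N}$ and $A_r=B^\top H_U^{2r-2}B$. Splitting walks at their first return to $N$ gives $P_l=\sum_{r=1}^lA_rP_{l-r}$. The matrices $\bar P_l=\operatorname{diag}(m_l)$ and $\bar A_r=\operatorname{diag}(\mathcal Km_{r-1})$ obey the same recursion. Hence
$$
P_l-\bar P_l=\sum_{a+r+b=l,\ r\ge1}\bar P_a(A_r-\bar A_r)P_b. \tag{3}
$$
In the sparse case $|N|=o(n)$. Lemma S1 and (2) give $\|A_r-\bar A_r\|=o(1)$, which suffices.

In the block case, $U$ retains a fraction at least $1-C\rho$ of each class. The moments are homogeneous polynomials in the class sizes with nonnegative coefficients. By (2), the conditional mean of $A_r$ therefore lies between $(1-C\rho)^r\bar A_r$ and $\bar A_r$, up to $o(1)$. Also $\|H_U^{2r-2}\|_F^2\le Cnr^{-3/2}$. Lemma S1 now gives
$$
\|A_r-\bar A_r\|\le C(\eta_r+\rho)+o(1)\le C'\eta_r+o(1).
$$
Choose $C_0$ with $\|\bar P_a\|\le C_0(1+a)^{-3/2}$, and assume inductively that $\|P_b\|\le2C_0(1+b)^{-3/2}$ for $b<l$. The convolution of $(1+l)^{-3/2}$ and $(1+l)^{-3/4}$ is $O((1+l)^{-3/4})$, so (3) gives the claim at $l$. Since $\rho l^{3/2}\le\rho_0^{1/4}$ is small, the induction continues. ∎

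For a nonnegative $W$, put
$$
X=\operatorname{dil}(T\circ W-J)/L,\qquad D=X-H,\qquad t=\|X\|,\qquad \Delta^2=\|D\|_F^2/n .
$$
Note that $\Delta^2\asymp\mathcal E(W)$.

**Lemma S4.** *Fix $k\ge1$. W.h.p., the following holds for all nonnegative $W$ with $t\le2$. In the sparse case,*
$$
t^2\ge\frac{\bar m_{k+1}}{\bar m_k}+\frac{\min m_k}{\bar m_k}\Delta^2-o(1). \tag{4}
$$
*In the block case with $\rho\le\rho_0$ and $k\le c\rho^{-1/2}$,*
$$
t^2\ge1-C/k-C\sqrt\rho\,k^{3/4}\Delta+c\Delta^2-o(1). \tag{5}
$$

*Proof.* The argument is deterministic on the events of Lemmas S2–S3. Put $u_i=He_i$ and $d_i=De_i$. Then $d_i$ is supported on $N_i$, and $\|D\|\le4$. We start from
$$
t^2\operatorname{tr}H^{2k}\ge\|H^kX\|_F^2
=\operatorname{tr}H^{2k+2}+2\sum_ie_i^\top H^{2k+1}d_i+\sum_i\|H^kd_i\|^2. \tag{6}
$$
Let $b_{il}=u_i^\top H_{(i)}^{2l}d_i$. Since $H-H_{(i)}=e_iu_i^\top+u_ie_i^\top$, telescoping and parity give
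$$
H^pd_i=H_{(i)}^pd_i+\sum_{2l<p}b_{il}H^{p-1-2l}e_i. \tag{7}
$$

To bound $b_{il}$, write $u_i=u_i^+-u_i^-$, where $(u_i^+)_j=T_{ij}s_{ij}/(\lambda\sqrt{n\pi_L})$ and $\|u_i^-\|\le\sqrt{\pi_L}/\lambda$. The vector $u_i^+$ is supported on $N_i$ and has bounded norm. Apply Lemma S3 at $l$ to the term with $u_i^+$. Apply it at $2l$ to bound $\|H_{(i)}^{2l}d_i\|$ in the term with $u_i^-$. This yields
$$
|b_{il}|\le|\epsilon_{il}|+C\eta_l\|d_i\|+o(1),
\qquad
\epsilon_{il}=\frac1{\lambda\sqrt{n\pi_L}}\sum_js_{ij}m_l(x_j)D_{ij}. \tag{8}
$$

We claim that $\sum_i\epsilon_{il}^2=o(n)$. Take an optimal factorization $Z=UV^\top$ in Assumption 1. Then
$$
\sum_i\Big(\sum_jZ_{ij}m_l(x_j)D_{ij}\Big)^2
\le\|U\|_{2,\infty}^2\|D\operatorname{diag}(m_l)V\|_F^2
\le16n\|Z\|_{\max}^2=o(n^2\pi_L).
$$
Nonnegativity of $W$ gives $\|d_i\|_1\le((X+H)\mathbf 1)_i+2n/L$, so $\sum_i\|d_i\|_1^2=O(n^2\pi_L)$. Thus $(s_{ij})-Z$ also contributes $o(n^2\pi_L)$, proving the claim.

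By (7), $e_i^\top H^{2k+1}d_i=\sum_{l\le k}b_{il}(H^{2k-2l})_{ii}$. Using (8) and the convolution bound from Lemma S3,
$$
\frac1n\Big|\sum_ie_i^\top H^{2k+1}d_i\Big|\le C\eta_k\Delta+o(1).
$$
Similarly, (7), (8), Lemma S3 and the triangle inequality give
$$
\Big(\frac1n\sum_i\|H^kd_i\|^2\Big)^{1/2}
\ge\Big\{(\min m_k-C\eta_k)^{1/2}-C\sum_{l\le k}\eta_l\Big\}\Delta-o(1).
$$
In the block case, $\sum_{l\le k}\eta_l\le C\sqrt\rho\,k^{1/4}$. The expression in braces is then at least $ck^{-3/4}$, because $\rho k^2$ is small. Substitute these bounds into (6) and divide by $n\bar m_k$. ∎

*Proof of Theorem 1.* Let $k\to\infty$ slowly in (4). Lemma S2 gives $t^2\ge1-o(1)$, and $t^2\ge1+c\Delta^2-o(1)$ if $s$ is connected. These bounds also hold for $t>2$, since then $\Delta\le2t$. Finally, $W_\diamond$ is feasible and $\|H\|\to1$. ∎

*Proof of the upper bounds in Theorem 2.* Apply (5) to $\widehat W$ with $k=\lceil\rho^{-2/5}\rceil$. Young's inequality gives
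$$
1-t^2+c\Delta^2/2\le C\rho^{2/5}+o(1).
$$
Since $t\le1+o(1)$, both upper bounds follow. ∎

## S2 Proof of the Lower Bounds in Theorem 2

We construct feasible weights that balance better than $W_\diamond$. Until the last step, rectangular matrices are identified with their dilations. Put
$$
G_{ij}=T_{ij}/\pi_{ij}-1,\qquad V_{ij}=\mathsf EG_{ij}^2,\qquad \Lambda=\lambda/\sqrt\rho .
$$
Then $L=\Lambda\sqrt n$ and $V_{ij}\asymp\Lambda^2\asymp1/\rho$. Quantities that are constant on blocks are indexed by vertices or by classes.

Join each row–column pair by two edges. One carries $\xi_{ij}=G_{ij}/\sqrt{V_{ij}}$, and the other carries an independent uniform sign $\zeta_{ij}$. For an edge set $\Gamma$ spanning $v(\Gamma)$ vertices, let $\chi_\Gamma$ be the product of its variables. These monomials are orthonormal.

Call a graph *prime* if it is connected, has an edge and has no cut vertex. Call a symmetric matrix $P$, supported on row–column pairs, *prime* if
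$$
P_{ij}=\sum_\Gamma c_{ij}(\Gamma)\chi_\Gamma,\qquad c_{ij}(\Gamma)=O(n^{1-v(\Gamma)/2}).
$$
Here $\Gamma$ ranges over prime graphs of bounded size containing the *terminals* $i,j$. The coefficients must be invariant under class-preserving permutations.

The next lemma adapts the vertex-separator count of Ahn et al. (2016). Its numerical constant does not depend on the size of the graphs.

**Lemma S5.** *Let $P$ be prime, and suppose $\sum_\Gamma v(\Gamma)c_{ij}(\Gamma)^2\le\sigma^2$ for all $i,j$, where $\sigma>0$ is fixed. For $p=2\lceil\log^2n\rceil$ and large $n$,*
$$
\mathsf E\|P\|^p\le2n(2\sigma\sqrt n)^p .
$$
*In particular, $\|P\|\le3\sigma\sqrt n$ w.o.p.*

*Proof.* Constants in this proof may depend on $P$. Expand $\mathsf E\operatorname{tr}P^p$ over closed walks $i_0,\dots,i_p=i_0$ and graphs $\Gamma_1,\dots,\Gamma_p$, with coefficients $c_t$. In a nonzero term, every edge occurs at least twice.

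*Types of steps.* Call a vertex of $\Gamma_t$ other than $i_0$ *new* if it occurs in no earlier step, and *final* if it occurs in no later step. No vertex is both, and no edge of $\Gamma_t$ joins a new vertex to a final one. Let $a_t,b_t,o_t$ count the new, final and other vertices. Since $i_{t-1}$ is not new and $i_t$ is not final, connectedness gives $o_t\ge1$.

If $o_t=1$, primality leaves two possibilities. Either all vertices except $i_{t-1}$ are new (an *opening* step), or all except $i_t$ are final (a *closing* step). Call the remaining steps *defective*, and let $d$ be their number. An edge belongs to at most one opening step and at most one closing step. Hence the expectation of the product of monomials is at most $C^d$ in absolute value.

*Pairing.* Pair an opening step with a closing step if their graphs coincide. Each opening graph meets the union of the earlier ones in at most one vertex. So a prime subgraph of their union lies within a single one. The same holds for closing graphs.

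Call a step *clean* if it shares no edge with a defective step. At most $Cd$ steps are not clean. A clean closing graph lies within an opening graph, and a clean opening graph lies within a closing graph. Thus a clean step is paired unless it shares an edge with a step that is not clean. The number $m$ of unpaired steps satisfies $d\le m\le Cd$.

*Weights.* We have $\sum a_t=\sum b_t$, both over all steps and over paired steps. Hence
$$
\prod_{\rm unpaired}|c_t|\le C^m\prod_{\rm unpaired}n^{1-a_t-o_t/2}
\le C^mn^{-d/2}\prod_{\rm unpaired}n^{1/2-a_t}.
$$
The product of $|c_t|$ over paired steps is at most the average of two products: that of $c_t^2$ over paired openings, and that over paired closings. By time reversal, it suffices to sum the first. Assign weight $v(\Gamma_t)c_t^2$ to a paired opening and $1/v(\Gamma_t)$ to its partner.

*Summation.* Choose $i_0$, and label each step as a paired opening, a paired closing or unpaired. There are at most $n2^pp^m$ choices. Now sum one step at a time.

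- A paired opening contributes at most $n\sigma^2$.
- At a paired closing, $i_{t-1}$ is final. Exactly one paired opening that is not yet closed contains it, so $\Gamma_t$ is determined. Summing over $i_t$ contributes at most one.
- An unpaired step with $a$ new vertices has at most $Cp^Cn^a$ choices. It contributes at most $Cp^C\sqrt n$.

The total is at most $n(2\sigma\sqrt n)^p\sum_{m\ge0}(Cp^Cn^{-c})^m$. ∎

Let $\alpha=(a_0,\dots,a_l)$ be a word of classes on alternating sides. For a prime $P$ and $l\ge1$, define
$$
P[\alpha]_{ij}=n^{-(l-1)/2}\sum\prod_{r=1}^lc_{i_{r-1}i_r}(\Gamma_r)\chi_{\Gamma_r}.
$$
The sum runs over $i=i_0,\dots,i_l=j$ with $i_r\in a_r$, and over *chains*. In a chain, consecutive links $\Gamma_r,\Gamma_{r+1}$ meet only at $i_r$, and other links are disjoint. Given its terminals, a chain determines its links. Also put $P[a]=\sqrt n\,I_a$, where $I_a$ is the coordinate projection onto class $a$.

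Write $Y\approx Y'$ if $\mathsf E\|Y-Y'\|_F^2=O(n)$.

**Lemma S6.** *(a) Let $S$ be a fixed linear combination of matrices $P[\alpha]$ with $l\ge3$. Let $S^{[2]}_{ij}$ be the part of $S_{ij}^2$ coming from pairs of chains that share only $i,j$. Then $S\circ S\approx S^{[2]}+\mathsf E(S\circ S)$.*

*(b) For each odd polynomial $F$, there are finitely many coefficients $F_\alpha$, with $l$ odd, such that*
$$
\sqrt n\,F(R/\sqrt n)\approx\sum_\alpha F_\alpha R[\alpha]
$$
*for every prime $R$ with $\mathsf ER_{ij}^2=V_{ij}$. The coefficients are linear in $F$ and invariant under reversal of $\alpha$. If $\nu$ is the limiting spectral law of $G/\sqrt n$, then*
$$
\sum_\alpha F_\alpha^2\omega_\alpha=\int F^2d\nu,
\qquad
\omega_\alpha=\prod_{r=0}^l\gamma_{a_r}\prod_{r=1}^lV_{a_{r-1}a_r}. \tag{9}
$$

*Proof.* Each edge variable satisfies $\chi_e^2=1+c_e\chi_e$ for a constant $c_e$. Use this to expand entry $(i,j)$ of $S\circ S$ or of $n^{-1/2}R[\alpha]R$. Group the terms into finitely many isomorphism patterns.

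Call a vertex other than $i,j$ *erased* if it is absent from the resulting monomial. All edges at an erased vertex are shared by the two factors. By orthogonality, summing over an erased vertex costs $O(n)$ in $L^2$, and summing over any other vertex costs $O(\sqrt n)$. Each nonterminal vertex of each factor carries $n^{-1/2}$.

A pattern therefore has $L^2$ norm $O(n^{(\iota-w)/2})$. Here $w$ counts the shared vertices that are neither erased nor terminals of both factors. The indicator $\iota$ is one if the summation index $z$ of the matrix product is erased, and zero otherwise.

(a) Here $\iota=0$, so only patterns with $w=0$ matter. A chain remains connected after its terminals are deleted. Thus the two chains either have disjoint interiors, or coincide and have their whole interior erased. These give the two stated terms.

(b) We claim that for $l\ge1$,
$$
n^{-1/2}R[\alpha]R\approx\sum_bR[\alpha,b]+\gamma_{a_l}V_{a_{l-1}a_l}R[a_0,\dots,a_{l-1}]. \tag{10}
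$$
For $l=0$ this holds exactly, without the last term.

Let $i\ne j$, and let $\Gamma'$ be the graph of the second factor. If the factors share only $z$, we obtain the first sum. Otherwise, follow a path in $\Gamma'-z$ from a shared vertex to $j$. It meets a shared vertex that is not erased, so $w\ge1$. The pattern then matters only if $z$ is erased and $w=1$.

Let $y$ be the vertex counted by $w$. Since $\Gamma'-y$ is connected, all its vertices are erased, and so $y=j$. Thus $\Gamma'$ is contained in the chain and is attached to the rest only at $j$. It is therefore the last link. Summing its squared coefficient over $z$ and $\Gamma'$ gives the last term of (10). Avoiding the rest of the chain changes the coefficient by only $O(1/n)$.

For $i=j$, errors of size $O(1)$ are allowed, so only $\iota=1$, $w=0$ matters. Then the two graphs coincide and $l=1$, which gives the term with $R[a_0]$. This proves (10).

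By Lemma S5 and hypercontractivity, multiplication by $R/\sqrt n$ preserves $\approx$. Iterating (10) gives the expansion. The matrices $R[\alpha]$ are orthogonal and satisfy $\mathsf E\|R[\alpha]\|_F^2\sim n^2\omega_\alpha$. Reversal invariance follows from the symmetry of $R$, and taking $R=G$ gives (9). ∎

**Lemma S7.** *W.h.p., $\mathcal G\ge c\rho^{2/5}$. The constant is uniform over $\rho\le\rho_0$ and may depend on $\rho$ otherwise.*

*Proof.* **Step 1: a spectral function.** Let $k=\lceil C_1\rho^{-2/5}\rceil$, $\delta=1/(2k+1)$ and $\theta=1+\delta/4$. Define
$$
f(x)=(1+\delta/2)x-\delta x(x/\Lambda)^{2k}\qquad(|x|\le\Lambda),
$$
and extend $f$ continuously by constants. It is odd and nondecreasing, so $|f|\le(1-\delta/2)\Lambda$. Put
$$
K=\Lambda+3\Big\{\max V_{ab}\,\Big(2+\sup_{m\ge0}(m+1)\theta^{-m}\Big)\Big\}^{1/2}.
$$
Choose an odd polynomial $F$ within $\varepsilon\le\delta\Lambda/8$ of $f$ on $[-K,K]$.

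Put $A_{ab}=F_{(a,b)}$. Let $\beta_{ab}=\sum F_\alpha^2\omega_\alpha/(\gamma_a\gamma_b)$, summed over words from $a$ to $b$ with $l\ge3$. Apply (9) to $F(x)-(1+\delta/2)x$. For small $\varepsilon$, Lemma S2(c) gives
$$
V_{ab}(A_{ab}-1-\delta/2)^2+\beta_{ab}\le C\delta^2\Lambda^2\bar m_{2k+1}\le C'\delta^{7/2}/\rho .
$$
Let $q_{ab}=1/(1-\pi_{ab})$ and $q_*=\max q_{ab}$. Taking $C_1$ large, we obtain
$$
\theta\le A_{ab}\le2,\qquad \beta_{ab}\le\delta/(16q_*^3). \tag{11}
$$

**Step 2: an iteration.** For a prime matrix $Q$ in the variables $\xi$, define $S=\sum_{l\ge3}F_\alpha Q[\alpha]$ and
$$
\Phi(Q)_{ij}=G_{ij}(1+S_{ij})+q_{ij}(1+G_{ij})S^{[2]}_{ij}.
$$
Four kinds of graph occur: the edge $ij$, a chain with that edge, two chains, and two chains with that edge. All are prime. Each determines its constituent chains, which are found by deleting $i$ and $j$.

For $Y=\sum y_\Gamma\chi_\Gamma$, put $\mathcal N(Y)=\sum y_\Gamma^2\theta^{|\Gamma|}$, where $|\Gamma|$ counts edges. Suppose $\mathcal N(Q_{ij})\le V_{ij}$ for all $i,j$. Unique decomposition gives $\mathcal N(S_{ij})\le2\beta_{ij}$ and $\mathcal N(S^{[2]}_{ij})\le8\beta_{ij}^2$ for large $n$. By (11),
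$$
\mathcal N(\Phi(Q)_{ij})\le\theta V_{ij}(1+2\beta_{ij})+8q_{ij}^2(1+\theta V_{ij})\beta_{ij}^2
\le\theta^2V_{ij}\le A_{ij}^2V_{ij}.
$$

Set $Q_0=0$ and define $Q_{r+1}$ by $A\circ Q_{r+1}=\Phi(Q_r)$. Then $\mathcal N((Q_r)_{ij})\le V_{ij}$ for all $r$. Every chain in $S$ has at least three links. By induction, $Q_{r+1}-Q_r$ therefore involves only graphs with more than $r$ edges. Lemma S5 applies to $A\circ(Q_{r+1}-Q_r)$ with
$$
\sigma^2=16\max V_{ab}\,\sup_{m>r}(m+1)\theta^{-m}.
$$
Fix $r$ so large that $Q=Q_r$ satisfies, w.o.p.,
$$
\|\Phi(Q)-A\circ Q\|\le\delta L/8. \tag{12}
$$

**Step 3: the weights.** With this $Q$ and the corresponding $S$, define
$$
W_{ij}=\pi_{ij}^{-1}\{1+S_{ij}+q_{ij}(S_{ij}^2-\mathsf ES_{ij}^2)\}.
$$
We have $x+qx^2\ge-1/(4q)$, and (11) gives $q_{ij}\mathsf ES_{ij}^2\le1/(4q_{ij})$. Hence $W_{ij}\ge1+V_{ij}/2$. Since $T_{ij}/\pi_{ij}=1+G_{ij}$, Lemma S6(a) gives
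$$
T\circ W-J\approx S+\Phi(Q).
$$

Put $R_{ij}=Q_{ij}+(V_{ij}-\mathsf EQ_{ij}^2)^{1/2}\zeta_{ij}$. This matrix is prime and has variances $V_{ij}$. By Lemma S5, $\|R\|\le K\sqrt n$ w.o.p. Since $\mathsf E_\zeta R[\alpha]=Q[\alpha]$, Lemma S6(b) gives
$$
\mathsf E_\zeta\sqrt n\,F(R/\sqrt n)\approx A\circ Q+S .
$$
Consequently,
$$
T\circ W-J\approx Y:=\mathsf E_\zeta\sqrt n\,F(R/\sqrt n)+\Phi(Q)-A\circ Q.
$$
The event $\|R\|>K\sqrt n$ contributes negligibly to the expectation, since all entries are polynomially bounded in $n$. By (12) and the choice of $F$, w.h.p. $\|Y\|\le(1-\delta/4+o(1))L$.

**Step 4: removing the error.** Return to rectangular matrices and put $E=T\circ W-J-Y$. By permutation invariance, each entry of $E$ has second moment $O(1/n)$. By hypercontractivity, w.h.p. all its rows and columns have norm at most $n^{0.1}$.

Let $E_1$ be the part of $E$ with singular values at least $n^{0.3}$. Then $E_1=EE_1^+E$, where $E_1^+$ is the pseudoinverse. This gives $\|E_1\|_\infty\le\|E_1\|_{\max}\le n^{-0.1}$. So $W'=W-W_\diamond\circ E_1$ has entries at least one, and
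$$
T\circ W'-J=Y+(E-E_1)-G\circ E_1 .
$$
The last two terms have norm at most $n^{0.3}+n^{-0.1}\|G\|=o(L)$.

Finally, $\|T\circ(W'-W_\diamond)\|_F\le3\sqrt nL\le C\|T\circ W_\diamond\|_F$. For a small constant $a>0$, the weights $(1-a)W_\diamond+aW'$ therefore satisfy the Frobenius constraint as well. Their objective value is at most $(1-a\delta/4+o(1))L$. ∎

*Proof of the lower bounds in Theorem 2.* Lemma S7 gives the claims about $\mathcal G$. Let $t$ and $\Delta$ correspond to $\widehat W$.

For (i), the Hoffman–Wielandt inequality gives
$$
\Delta^2\ge\frac1n\sum_j(|\lambda_j(H)|-t)_+^2 .
$$
The right side is bounded away from zero, since $t\le1-c$ and $\bar m_l^{1/l}\to1$.

For (ii), we have $1-t^2\ge c_1\rho^{2/5}$. Apply (5) with $k=\lceil C_2\rho^{-2/5}\rceil$, where $C_2$ is large enough that $C/k\le c_1\rho^{2/5}/2$. This $k$ is admissible when $\rho_0$ is small. We obtain $c_1\rho^{2/5}/2\le C'\rho^{1/5}\Delta+o(1)$, so $\Delta^2\ge c\rho^{2/5}$. ∎

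## S3 Useful Results

**Theorem S1** (Brailovskaya and van Handel, 2024). *Let $X$ be a $d\times d$ self-adjoint matrix such that $X-\mathsf EX$ is a sum of independent centered self-adjoint matrices of norm at most $b$. Put*
$$
\sigma^2=\|\mathsf E(X-\mathsf EX)^2\|,\qquad
\sigma_*^2=\sup_{\|u\|=\|w\|=1}\mathsf E|\langle u,(X-\mathsf EX)w\rangle|^2,\qquad
v^2=\|\operatorname{Cov}(X)\|,
$$
*and $\varepsilon(\tau)=\sigma_*\tau^{1/2}+b^{1/3}\sigma^{2/3}\tau^{2/3}+b\tau$.*

*(i) With probability at least $1-de^{-\tau}$, the spectrum of $X$ is within Hausdorff distance $C\varepsilon(\tau)$ of that of a Gaussian matrix with the same mean and covariance.*

*(ii) If $\mathsf EX=0$, then with probability at least $1-2de^{-\tau}$,*
$$
\|X\|\le\inf_{M\succ0}\|M^{-1}+\mathsf EXMX\|+C\{(v\sigma)^{1/2}\log^{3/4}d+\varepsilon(\tau)\}.
$$

In (ii), the norm of the free model is written using the formula of Lehner (1999).

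**Theorem S2** (a case of the Drmota–Lalley–Woods theorem; Flajolet and Sedgewick, 2009, Theorem VII.6). *Let $(k_{ab})$ be a finite irreducible nonnegative matrix. The power series solving $y_a=1+zy_a\sum_bk_{ab}y_b$ have a common radius of convergence $r$, and $[z^l]y_a\sim c_ar^{-l}l^{-3/2}$ with $c_a>0$.*

We also use two standard facts. The first is $\|A\circ B\|\le\|A\|\|B\|_{\max}$, which underlies Lemma 1 of Wang et al. (2021). The second is hypercontractivity (O'Donnell, 2014, Chapter 10). For polynomials of bounded degree in independent two-valued variables with probabilities bounded away from zero, each fixed $L^p$ norm is at most a constant times the $L^2$ norm.
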